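# Anomalous Convergence Rates for Storage Operated at Fixed Shadow Prices in Meshed Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lyapunov optimization operates a battery by giving its energy a price that moves with the state of charge. We ask whether this feedback is still needed when the correct prices, the multipliers of the infinite-capacity problem, are known. For DC networks with i.i.d. finite-valued inputs, we study optimal dispatch at these fixed prices subject to the storage limits, with ties broken toward the infinite-capacity plan. On radial networks the excess cost is $O(1/K)$, where $K$ is the smallest capacity. On meshed networks we analyze a family of instances with lossless batteries and expensive backup generators behind congested lines. For two batteries, the excess cost has exact order $K^{-\gamma}$, $1/\log K$ or $1$, where $\gamma<1$ is an explicit function of two correlation coefficients. Every meshed network supports instances with any $\gamma\in(0,1)$, and instances with no convergence. In this family the rate $1/K$ is lost for any number $n\ge2$ of batteries. Convergence fails once $n$ exceeds a threshold set by the local degree and the conditioning of the noise.**

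***Index terms*—** Energy storage, DC power network, shadow prices, reflected random walk

## I. Introduction

Lyapunov optimization is a standard method for operating storage under uncertainty. It was applied to a single battery in [2], and to networks with priced nodal imbalances in [3]. Lakshminarayana, Xu, Poor and Quek [1] consider DC networks with exact power balance, where the batteries constrain one another. Their LOPN algorithm values the energy in battery $i$ at $(E^{\sup}-E_i[t])/V$ and adds penalties for violating the storage limits. Its analysis compares the cost with that of a relaxed problem with unlimited capacity.

Such a moving price is commonly understood as an estimate of a Lagrange multiplier [4]. This suggests a question. *If the operator knows the multipliers, is it enough to dispatch at those prices and let the optimal power flow handle empty and full batteries?* For resources that are only consumed, fixed bid prices are asymptotically optimal [5]. A battery, however, reaches its limits repeatedly, and each time the network may pass its duty to other batteries. We show that the answer depends on whether the network has a cycle.

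The closest mathematical work concerns oblique reflection in a wedge. Varadhan and Williams [6] introduced the exponent $\alpha$ and the harmonic function used in Appendix D. The use of perturbed powers of that function to study passage times of random walks in an unbounded quadrant is due to [7]; see also [8]. Atar and Budhiraja [9] prove a diffusion limit for two queues with $1<\alpha<2$, and their estimates near the corner involve the same power $2-\alpha$. A similar reflection rule describes two insurers that cover each other's deficits [10].

We show that Kirchhoff's laws produce such reflection under exact prices. We determine the order of the resulting cost at finite capacity, including the critical case, and we give a lower bound in every dimension. To our knowledge, these questions have not been studied for storage networks.

### A. Summary of Results

Inputs are i.i.d. and finite-valued throughout, and ties are broken as specified in Section II.

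On radial networks, fixed prices give excess cost $O(1/K)$, with an explicit and sharp constant (Theorem 1). Batteries may be lossy, and their capacities may have arbitrary ratios.

On meshed networks we study the *load-pocket instances* of Section IV, in which a simple policy has excess cost $O(1/K)$. Theorem 2 gives the exact order of the excess cost of fixed prices for two batteries. It follows that fixed prices are asymptotically optimal for all instances on a network if and only if the network is radial. Theorem 3 treats any number of batteries, and shows that convergence can fail even when their planned operations are uncorrelated.

Section II gives the model, Sections III and IV treat radial and meshed networks, and Section V gives examples. The main proofs are in the appendices.

## II. System Model and Problem Formulation

*A. Network and Dispatch:* We use the model of [1]. The network is a connected simple graph with susceptance parameters $B_{ij}>0$. It is *radial* if it is a tree and *meshed* otherwise. The vector $\xi[t]$ of loads $L_i$ and available renewable energies $X_i$ is i.i.d. on a finite set, each state having positive probability. A *dispatch* satisfies

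$$
\begin{gathered}
G_i+H_i-L_i-Y_i=\sum_jP_{ij},\qquad P_{ij}=B_{ij}(\theta_i-\theta_j),\qquad |P_{ij}|\le P_{ij}^{\max},\\
0\le G_i^{\min}\le G_i\le G_i^{\max},\qquad 0\le H_i\le X_i,\qquad -Y^{\max}_{i,\rm dis}\le Y_i\le Y^{\max}_{i,\rm ch}.
\end{gathered}
$$

Here $G_i$, $H_i$ and $Y_i$ are conventional output, renewable output and charging. All limits are finite, and a dispatch with $Y=0$ exists in every state. Generation costs $C_i(G_i)=p_iG_i+q_iG_i^2$, with $p_i,q_i\ge0$. Let $c(\xi,Y)$ be the least cost of a dispatch with charging vector $Y$.

*B. Energy Storage:* Write $x^\pm=\max(\pm x,0)$. With efficiencies in $(0,1]$, the storage levels obey

$$
E_i[t+1]=E_i[t]+Z_i(Y_i[t])\in[0,E_i^{\max}],\qquad Z_i(Y_i)=\eta_{i,\rm ch}Y_i^+-Y_i^-/\eta_{i,\rm dis}.
$$

Within a slot, $E$ and $E'$ denote the current and next levels.

*C. Shadow Prices:* The relaxed problem is

$$
g_{\min}=\min_{Y(\cdot)}\ \mathbb E\,c(\xi,Y(\xi))\quad\text{s.t.}\quad \mathbb E\,Z(Y(\xi))\ge0. \tag{1}
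$$

We use an inequality where [1] uses an equality, so that (1) can be written as a convex quadratic program. It has an optimal *plan* $Y^*$ and *shadow prices* $\lambda\ge0$. With $Z^*=Z(Y^*(\xi))$, they satisfy

$$
Y^*(\xi)\in\arg\min_Y\{c(\xi,Y)-\lambda\cdot Z(Y)\},\qquad \lambda\cdot\mathbb EZ^*=0. \tag{2}
$$

Since $\sum_tZ(Y[t])$ is bounded, (2) shows that no policy has long-run average cost below $g_{\min}$.

*D. Fixed-Price Dispatch (FPD):* In each slot, FPD solves

$$
\min_Y\ c(\xi,Y)-\lambda\cdot Z(Y)\quad\text{s.t.}\quad 0\le E+Z(Y)\le E^{\max}. \tag{3}
$$

Among the minimizers it takes the one nearest to $Y^*(\xi)$ in Euclidean norm. It therefore follows the plan whenever the storage limits allow. Its *excess cost* is

$$
\Delta=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c(\xi[t],Y[t])-g_{\min}.
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on all data except the storage capacities, which are taken sufficiently large.

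## III. Fixed Prices in Radial Networks

Let $\bar c=\max_iC_i'(G_i^{\max})$.

**Theorem 1.** *On a radial network, for all positive capacities and all initial levels,*

$$
\Delta\le\frac{\bar c}{2}\sum_i\frac{\eta_{i,\rm dis}\,\mathbb E[(Z_i^*)^2]}{E_i^{\max}},
$$

*where the sum is over the batteries.*

Theorem 1 is proved in Appendix A. The key fact is that, on a tree, every correction to the plan splits into one-for-one exchanges between two devices.

**Remark III.1.** The constant $1/2$ cannot be reduced. Take one bus with linear cost $\bar cG$, equally likely net loads $\pm1$, and a lossless battery of unit rate and integer capacity $K$. Then $g_{\min}=0$. From an integer start, the level is asymptotically uniform on $\{0,\dots,K\}$, so $\Delta=\bar c/(2K+2)$. □

## IV. Fixed Prices in Meshed Networks

### A. Load-Pocket Instances

Choose a bus $0$ and $n\ge2$ of its neighbors, labeled $1,\dots,n$, that remain connected to one another when bus $0$ is deleted. In any meshed network, a bus on a cycle and its two neighbors on that cycle are such a choice.

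Delete row and column $0$ from the weighted Laplacian and invert it. Let $R$ be the block of the inverse indexed by $1,\dots,n$. If these buses withdraw $w\in\mathbb R^n$ from bus $0$, line $(0,i)$ carries $B_{0i}(Rw)_i$. Put

$$
d=\max_{1\le i\le n}\frac{\sum_jB_{ij}}{B_{0i}},\qquad \kappa=\max_{i,j,k}\frac{R_{ki}}{R_{kj}}.
$$

**Lemma 1.** *The matrix $R$ is positive definite, has positive entries, and satisfies $R^{-1}\mathbf 1>0$. If $Ru\le0$, then $\|u\|_1\le-2d\,\mathbf 1\cdot u$.*

Thus, when the lines $(0,i)$ are congested, any change in the import pattern reduces the total import in proportion to the size of the change.

Let $y=y(\xi)\in\mathbb R^n$ have mean zero and nonsingular covariance $\Sigma$. Suppose that in one state, called *night*, it equals a vector $b>0$. The other states are *day* states. A **load-pocket instance** is built as follows.

- Bus $0$ has a renewable plant and a generator with $q_0>0$. Put $\lambda_0=C_0'(\mathbf 1\cdot b)$.
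- Each bus $i=1,\dots,n$ has a lossless battery of capacity $K$ and a backup generator with $p_i>\kappa\lambda_0$. All $G_i^{\min}$ are zero.
- At night there is no load and no renewable energy. By day, buses $1,\dots,n$ have loads $\bar w-y(\xi)$. There are no other loads or devices.
- Line $(0,i)$ has limit $B_{0i}(R\bar w)_i$.

The entries of $\bar w$ are sufficiently large. Given $\bar w$, so are the daytime renewable supply and the remaining line, generator and rate limits. None of these depends on $K$.

The condition $\mathbb Ey=0$ requires no tuning of the loads. It determines the night charge $b$, and $b>0$ says only that the mean daytime load exceeds $\bar w$.

**Lemma 2.** *The plan and prices are unique, and equal $Y^*=y$ and $\lambda=\lambda_0\mathbf 1$. Under FPD, write*

$$
E'=E+y+\delta,\quad G=(G_1,\dots,G_n),\quad a=\mathbf 1\cdot(G-\delta),\quad S=\mathbf 1\cdot E.
$$

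*The following hold for every sufficiently large constant $S_0$ and all large $K$.*

1. *The vectors $\delta$ and $G$ are bounded uniformly in $K$, and $a\ge0$. If $G\ne0$, then $E'=0$. In particular, $G=0$ when $S>S_0$.*
2. *If $S_0<S\le K/2$, then $\|\delta\|_1\le2da$. If also $n=2$, then*

$$
\delta=\sum_{i=1}^2(E_i+y_i)^-v_i,\qquad v_1=\Big(1,-\frac{R_{11}}{R_{12}}\Big),\quad v_2=\Big(-\frac{R_{22}}{R_{12}},1\Big). \tag{4}
$$

Lemmas 1 and 2 are proved in Appendix B. By (4), each unit that battery 1 fails to deliver is replaced by $R_{11}/R_{12}>1$ units from battery 2. At the shadow prices this is cheaper than backup generation, but it moves the pair toward the state where both are empty.

**Remark IV.1.** A policy without this mutual help has excess cost $O(1/K)$. Let each battery follow $y_i$, clipped at its own limits. Cover a shortfall $s_i$ with the local backup, and remove an overflow by importing less. Then

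$$
(K-E_i')^2\le(K-E_i-y_i)^2-2Ks_i,
$$

so the average shortfall is at most $\Sigma_{ii}/(2K)$. The estimates below therefore also hold for the gap between FPD and the optimal policy. □

### B. Two Batteries

For $n=2$, define

$$
\rho_Y=\operatorname{corr}(y_1,y_2),\qquad \rho_P=\operatorname{corr}\big((Ry)_1,(Ry)_2\big).
$$

These are the correlations of the planned charging and of its contributions to the two line flows.

**Theorem 2.** *In every load-pocket instance with $n=2$, for all initial levels,*

$$
\Delta\asymp
\begin{cases}
K^{-\gamma},&\rho_P+\rho_Y>0,\\
1/\log K,&\rho_P+\rho_Y=0,\\
1,&\rho_P+\rho_Y<0,
\end{cases}
\qquad\text{where}\quad
\gamma=1-\frac{\arccos\rho_P}{\arccos(-\rho_Y)}<1.
$$

**Corollary 1.** *Fix a meshed network and its susceptances. For each $\gamma\in(0,1)$ there is a two-battery load-pocket instance with $\Delta\asymp K^{-\gamma}$. There are also instances with $\Delta\asymp1/\log K$ and with $\Delta\asymp1$. Hence FPD is asymptotically optimal for all choices of limits, devices and i.i.d. inputs on a network if and only if the network is radial.*

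Both results are proved in Appendix D, using the renewal argument of Appendix C.

### C. Many Batteries

Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $\Sigma$.

**Theorem 3.** *In every load-pocket instance, for all initial levels,*

$$
\Delta\gtrsim K^{-\gamma_n},\qquad \gamma_n=\Big(1-\frac{n-1}{23\,d\chi}\Big)^+<1.
$$

*In particular, if $n\ge1+23d\chi$, the excess cost stays bounded away from zero as $K\to\infty$.*

Theorem 3 is proved in Appendix E. We do not claim that $\gamma_n$ is sharp.

## V. Examples

*A. A Three-Bus Network:* On a triangle with equal susceptances, $R$ is proportional to $\begin{pmatrix}2&1\\1&2\end{pmatrix}$. The backup generators thus need only cost more than twice the night price.

Let $y_1,y_2$ be uniform signs that differ with probability $s\in(0,1)$, and let $b=(1,1)$. Then $\rho_Y=1-2s$ and $\rho_P=(4+5\rho_Y)/(5+4\rho_Y)$. Theorem 2 gives the following orders, with exponents rounded.

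| $s$ | $1/4$ | $1/2$ | $5/8$ | $3/4$ | above $3/4$ |
|---|---|---|---|---|---|
| $\Delta$ | $K^{-0.818}$ | $K^{-0.590}$ | $K^{-0.383}$ | $1/\log K$ | $1$ |

If $\bar w_1=\bar w_2$, opening line $(1,2)$ leaves the plan, the prices and $g_{\min}$ unchanged. By Theorem 1, it restores the rate $1/K$.

*B. A Wheel:* Let bus $0$ be the hub of a wheel with equal susceptances, and let $y$ be uniform on $\{\pm1\}^n$, with $b=\mathbf 1$. Then $d=3$ and $\chi=1$. For $n\ge70$, the excess cost of FPD does not vanish as the batteries grow.

## VI. Conclusions

On radial networks with i.i.d. inputs, exact shadow prices give the rate $1/K$ without any price feedback. On every meshed network there are instances in which they give a slower rate or do not converge. In those instances a controller must also keep the batteries from draining one another. The exact exponent for three or more batteries, and the effect of a finite look-ahead, remain open.

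## Appendix A: Proof of Theorem 1

Define, for all real arguments,

$$
\Psi(E)=\bar c\sum_i\frac{\eta_{i,\rm dis}(E_i^{\max}-E_i)^2}{2E_i^{\max}}.
$$

We show that in every slot

$$
c(\xi,Y)+\Psi(E')\le c(\xi,Y^*)+\Psi(E+Z^*). \tag{5}
$$

**Step 1: Decomposing the correction.** On a tree, every flow vector is generated by some phase angles. Add a ground node, and represent each generator, renewable source and battery by an arc between the ground and its bus.

Let $x$ and $x^*$ be the arc flows of cheapest dispatches for $Y$ and $Y^*$. Their difference is a circulation. By flow decomposition, it is a sum of flows $z$ around simple cycles, each agreeing in sign with $x-x^*$ on its arcs. Each cycle enters the tree through one device, its *source*, and leaves through another, its *sink*.

The objective $J=\sum C_i(G_i)-\lambda\cdot Z(Y)$ is a sum of convex functions of single arc flows. For $\epsilon\in[0,1]$, both $x-\epsilon z$ and $x^*+\epsilon z$ lie between $x$ and $x^*$ on every arc. They are therefore dispatches, and

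$$
J(x-\epsilon z)+J(x^*+\epsilon z)\le J(x)+J(x^*).
$$

By (2), $J(x-\epsilon z)\le J(x)$.

We may thus subtract from $x$ all cycles that contain no battery, which leaves $Y$ and the cost unchanged. Subtracting a positive fraction of any remaining cycle brings $Y$ strictly closer to $Y^*$. By the tie rule, this must violate a storage limit, however small the fraction. Hence either its sink is a battery with $E_i'=0$, or its source is a battery with $E_i'=E_i^{\max}$.

**Step 2: Pricing the cycles.** Assign a number in $[0,\bar c]$ to each device on these cycles:

- a generator receives the secant slope of $C_i$ between $G_i^*$ and $G_i$;
- a renewable source receives $0$;
- a battery receives $-\partial_i\Psi(E')$ times the secant slope of $Z_i$ between $Y_i^*$ and $Y_i$.

Convexity gives $\Psi(E')-\Psi(E+Z^*)\le\nabla\Psi(E')\cdot(Z(Y)-Z^*)$. The left side of (5) minus the right side is therefore at most

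$$
\sum_{\text{cycles}}(\text{amount})\times(\text{number of the source}-\text{number of the sink}).
$$

A full source has number $0$. An empty sink has $Y_i^*<Y_i\le0$, so its secant slope is $1/\eta_{i,\rm dis}$ and its number is $\bar c$. Every term is nonpositive, which proves (5).

**Step 3: Averaging.** The state $\xi$ is independent of $E$. Also $\nabla\Psi(E)\le0$ and $\mathbb EZ^*\ge0$. Hence $\mathbb E[\Psi(E+Z^*)-\Psi(E)]$ is at most the bound in the theorem. Sum (5) over time and divide by $T$. □

## Appendix B: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Let $A$ be the Laplacian with row and column $0$ deleted. It is positive definite with nonpositive off-diagonal entries. The inverse of such a matrix is nonnegative, and is positive on each irreducible block. This gives the first two claims.

Let $I=\{1,\dots,n\}$, and let $O$ index the remaining rows. Then

$$
M=R^{-1}=A_{II}-A_{IO}A_{OO}^{-1}A_{OI}
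$$

has nonpositive off-diagonal entries, and $M_{jj}\le\sum_kB_{jk}$. Since $(A\mathbf 1)_j=B_{0j}\ge0$,

$$
M\mathbf 1=(A\mathbf 1)_I-A_{IO}A_{OO}^{-1}(A\mathbf 1)_O\ge(B_{0j})_{j\in I}>0.
$$

It follows that $\sum_i|M_{ij}|\le2M_{jj}\le2d(M\mathbf 1)_j$. If $z=-Ru\ge0$, then $\|u\|_1=\|Mz\|_1\le2d\,\mathbf 1\cdot Mz=-2d\,\mathbf 1\cdot u$. □

### B. Proof of Lemma 2

**Step 1: Day states.** Write the net withdrawals as $\bar w+u$, so that $\delta=u+G$ and $a=-\mathbf 1\cdot u$. Bus $0$ supplies them at no cost. For now keep only the upper limits on the lines $(0,i)$, the storage limits and $G\ge0$. Up to a constant, (3) becomes

$$
\begin{aligned}
\min\quad &J=\lambda_0a+\sum_{i=1}^n\big(C_i(G_i)-\lambda_0G_i\big)\\
\text{s.t.}\quad &Ru\le0,\quad G\ge0,\quad E+y+u+G\in[0,K]^n.
\end{aligned} \tag{6}
$$

Lemma 1 and $p_i>\lambda_0$ give $a\ge0$ and $J\gtrsim\|u\|_1+\|G\|_1$. The point $u=-y^+$, $G=y^-$, which has $Y=0$, is feasible. All minimizers are therefore bounded independently of $K$ and $\bar w$. They satisfy the omitted constraints once $\bar w$ and the other limits are large, so (6) describes FPD exactly. If $E+y\in[0,K]^n$, or if the storage limits are dropped, the unique minimizer is $u=G=0$.

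Suppose that $G_i>0$ and $E_j'>0$. Replace $(u,G)$ by $(u+\epsilon e_i-\epsilon\kappa e_j,\ G-\epsilon e_i)$. This is feasible for small $\epsilon>0$, because $R(e_i-\kappa e_j)\le0$. It changes $J$ by at most $\epsilon(\kappa\lambda_0-p_i)<0$, a contradiction. Thus $G\ne0$ forces $E'=0$.

**Step 2: The night state.** Here $\mathbf 1\cdot Y=G_0+\mathbf 1\cdot G$, so $a=\mathbf 1\cdot b-G_0$. Up to a constant, the objective is

$$
J=q_0a^2+\sum_{i=1}^n\big(C_i(G_i)-\lambda_0G_i\big). \tag{7}
$$

The storage limits imply $G_0\le nK-S$. Hence (7) is minimized exactly when $G=0$ and $G_0=\min(\mathbf 1\cdot b,\,nK-S)$. These values are attained by some $Y$ with $0\le Y\le\bar w$, which respects the line limits. If $E+b\le K\mathbf 1$, the tie rule gives $Y=b$.

**Step 3: The plan.** Steps 1 and 2 show that $(y,\lambda_0\mathbf 1)$ satisfies (2), so it solves (1). Near $b$, the night cost is $C_0(\mathbf 1\cdot Y)$, and (2) then determines $\lambda$. Any optimal plan equals $y$ by day. It has mean zero because $\lambda>0$, so it equals $b$ at night.

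**Step 4: The corrections.** Part 1 follows from Steps 1 and 2 and the rate limits. Let $S_0<S\le K/2$. Then $G=0$, and $\delta=0$ at night. By day $\delta=u$, and Lemma 1 gives $\|\delta\|_1\le2da$.

Let $n=2$ and $\ell=(E_1+y_1)^->0$. Then $E_2$ is large, because $S>S_0$. Every feasible $u$ satisfies $u_1\ge\ell$ and $u_2\le-u_1R_{11}/R_{12}$. The inequality $R^{-1}\mathbf 1>0$ gives $R_{11}>R_{12}$. Therefore

$$
\mathbf 1\cdot u\le\ell\,(1-R_{11}/R_{12}),
$$

with equality only at $u=\ell v_1$. This point respects the storage limits, and it satisfies the second line constraint because $\det R>0$. The other case is symmetric. □

## Appendix C: Reduction to Exit Times

Consider a load-pocket instance, and fix $S_0$ as in Lemma 2. For $E[0]=x$, let $\sigma$ be the first time $t\ge0$ with $S[t]\notin(S_0,K/2]$. Put

$$
m(x)=\mathbb E_x\sigma,\qquad Q(x)=\mathbb P_x(S[\sigma]>K/2).
$$

**Lemma 3.** *We have $m(x)<\infty$ and $\Delta\lesssim1$. For any function $\Gamma(K)\ge1$:*

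1. *If $m(x)+K^2Q(x)\lesssim\Gamma(K)$ uniformly on each bounded set of $x$, then $\Delta\gtrsim1/\Gamma(K)$.*
2. *If $m(kb)\gtrsim\Gamma(K)$ for some fixed integer $k$, then $\Delta\lesssim1/\Gamma(K)$.*

*Proof.* **Step 1: Returning to low levels.** Let $U=nK+\max_\xi|\mathbf 1\cdot y|-S$. While $S>S_0$, Lemma 2 gives $U'\ge U-\mathbf 1\cdot y\ge0$. Hence

$$
\mathbb E[U'^2\mid E]\ge U^2+\mathbf 1^\top\Sigma\mathbf 1.
$$

Since $U\lesssim K$, the mean time to reach $\{S\le S_0\}$ is $O(K^2)$ from every state.

**Step 2: Returning to zero.** Some state $\xi^-$ has $\mathbf 1\cdot y<0$. Each occurrence of $\xi^-$ either lowers $S$ by at least $|\mathbf 1\cdot y|$ or ends with $E'=0$. From $\{S\le S_0\}$, the chain therefore visits $0$ within a fixed number $k_0$ of slots, with probability bounded below independently of $K$.

Let $\tau$ be the first time $t\ge1$ with $E[t]=0$. Make repeated trials, each consisting of $k_0$ slots followed by a wait until $S\le S_0$. This shows that $\tau$ has finite mean from every state. With Step 1, it also gives a constant $S_1$ such that

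$$
\mathbb E_0\tau\lesssim1+\sup_{\mathbf 1\cdot x\le S_1}\big(m(x)+K^2Q(x)\big).
$$

Conversely, $k$ consecutive nights lead from $0$ to $kb$, so $\mathbb E_0\tau\gtrsim m(kb)$.

**Step 3: The cost.** It remains to show that $\Delta\asymp1/\mathbb E_0\tau$. With $J$ as in (6) or (7),

$$
c(\xi,Y)-c(\xi,y)=J+\lambda_0\mathbf 1\cdot\delta.
$$

The levels are bounded and $\mathbb Ey=0$, so $\mathbf 1\cdot\delta$ has long-run mean zero. Thus $\Delta$ is the long-run mean of $J$, and $a$ and $\mathbf 1\cdot G$ have equal long-run means. Since $a$ and $G$ are bounded,

$$
\mathbf 1\cdot G\lesssim J\lesssim a+\mathbf 1\cdot G.
$$

So $\Delta$ is comparable to the long-run mean of $\mathbf 1\cdot G$.

Between successive visits to $0$, the backups run only in the last slot, and their output is bounded. If the first state of such a cycle is $\xi^-$, they produce at least $|\mathbf 1\cdot y(\xi^-)|$. Their mean output per cycle is therefore of order one. The renewal–reward theorem gives $\Delta\asymp1/\mathbb E_0\tau$ for every initial state. □

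We also need a drift expansion. Let $f$ be smooth and homogeneous of degree $\beta$ on an open cone containing $\mathbb R_+^n\setminus\{0\}$. Define

$$
\mathcal Df(x)=\mathbb E[f(E')-f(x)\mid E=x],\qquad \mathcal Lf=\tfrac12\operatorname{tr}(\Sigma\nabla^2f),
$$

and let $\ell(x)=\mathbb E[\|\delta\|_1\mid E=x]$. The vectors $y$ and $\delta$ are bounded and $\mathbb Ey=0$. For large $S_0$ and $S_0<S\le K/2$, Taylor's theorem gives

$$
\mathcal Df=\mathcal Lf+\mathbb E[\nabla f(x)\cdot\delta]+O\big(S^{\beta-3}+\ell S^{\beta-2}\big). \tag{8}
$$

All drift estimates below refer to this range of $S$. The constant $S_0$ is enlarged finitely many times, independently of $K$. Test functions are extended by zero at the origin.

## Appendix D: Proofs of Theorem 2 and Corollary 1

### A. Proof of Theorem 2

**Step 1: Geometry.** Apply an orientation-preserving linear map that turns $\Sigma$ into the identity and sends $e_1$ to the positive real axis. In polar coordinates $(r,\varphi)$, the quadrant becomes a sector $0\le\varphi\le\zeta$. There $r\asymp S$, and $\mathcal L$ is half the Laplacian.

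Let $\omega_1$ and $\omega_2$ be the arguments of the images of $-v_1$ and $v_2$. Since $\det R>0$, the vectors $e_2,-v_1,v_2,-e_1$ occur in counterclockwise order. Thus $\zeta<\omega_1<\omega_2<\pi$.

For $x^\perp=(x_2,-x_1)$, we have $(x^\perp)^\top\Sigma z^\perp=(\det\Sigma)\,x^\top\Sigma^{-1}z$. The cosine of the angle between the images of $x$ and $z$ is therefore $\operatorname{corr}(x^\perp\cdot y,\,z^\perp\cdot y)$. The vectors $(-v_1)^\perp$ and $v_2^\perp$ are positive multiples of the rows of $R$. Hence

$$
\zeta=\arccos(-\rho_Y),\qquad \omega_2-\omega_1=\arccos\rho_P.
$$

Put $\alpha=1+(\omega_2-\omega_1)/\zeta=2-\gamma>1$. The three cases of the theorem are $\alpha<2$, $\alpha=2$ and $\alpha>2$.

**Step 2: Test functions.** Following the method of [6], [7], consider the harmonic functions

$$
h_\nu=r^\nu\sin(\nu\varphi+\vartheta_\nu),\qquad \vartheta_\nu=\pi-\omega_2+(\alpha-\nu)\zeta/2.
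$$

For $h=h_\alpha$, the phase runs from $\pi-\omega_2>0$ to $\pi+\zeta-\omega_1<\pi$. So $h_\nu\asymp r^\nu$ on the closed sector for all $\nu$ near $\alpha$.

The derivative of $h_\nu$ in the unit direction with argument $\omega$ is $\nu r^{\nu-1}\sin(\vartheta_\nu+(\nu-1)\varphi+\omega)$. On the face $\{E_i=0\}$, in the direction of $v_i$, this equals

$$
-\nu r^{\nu-1}\sin\big((\alpha-\nu)\zeta/2\big),\qquad i=1,2. \tag{9}
$$

By (4), a nonzero $\delta$ is a positive multiple of some $v_i$, and it occurs only within a bounded distance of face $i$. In (8) we may therefore evaluate the gradient on that face, with no change in the order of the error.

Fix $\beta\in(1,\min(\alpha,2))$, and take $\nu\in(\beta,\alpha)$ close to $\alpha$. Let $\psi=h_\nu^{\beta/\nu}$. For a positive harmonic function $f$, the Laplacian of $f^s$ is $s(s-1)f^{s-2}|\nabla f|^2$. Also $|\nabla h_\nu|=\nu r^{\nu-1}$. Now (8) and (9) give

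$$
-\mathcal D\psi\asymp S^{\beta-2}+\ell S^{\beta-1},\qquad |\mathcal Dh|\lesssim S^{\alpha-3}+\ell S^{\alpha-2}. \tag{10}
$$

Let $F=h^{2/\alpha}$ if $\alpha\ne2$, and $F=h\log h$ if $\alpha=2$. In the latter case the Laplacian of $F$ is $|\nabla h|^2/h$. Thus $\mathcal LF\asymp1$ for $\alpha\le2$, and $-\mathcal LF\asymp1$ for $\alpha>2$. By (9), the derivative of $F$ along $v_i$ vanishes on face $i$. The Taylor expansion behind (8), with an extra logarithm when $\alpha=2$, gives

$$
\mathcal DF=\mathcal LF+O\big((S^{-1}+\ell)\log S\big). \tag{11}
$$

**Step 3: The case $\alpha>2$.** Since $\beta>1$, (10) and (11) give $-\mathcal D(F+\psi)\gtrsim1$. Also $F+\psi\gtrsim S^2$. Optional stopping yields

$$
m(x)+K^2Q(x)\lesssim(F+\psi)(x).
$$

Lemma 3 gives $\Delta\asymp1$.

**Step 4: The case $\alpha\le2$.** Here $\beta>\alpha-1$. By (10), up to time $\sigma$, the process $h+\psi$ is a nonnegative supermartingale and $h-\psi$ is a submartingale. The first fact gives $Q(x)\lesssim K^{-\alpha}$ on bounded sets.

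Let $M_0$ be the supremum of $|h-\psi|$ on $\{S\le S_0\}$. Since $\beta<\alpha$, some fixed integer $k$ satisfies $(h-\psi)(kb)\ge M_0+1$. The second fact then gives $1\lesssim K^\alpha Q(kb)$.

By (10) and (11), $\mathcal D(F-\psi)\gtrsim1$, and $\mathcal D(F+\psi)$ is bounded above. Both functions $F\pm\psi$ are bounded on $\{S\le S_0\}$. At an exit above $K/2$, both have order $\Phi$, where $\Phi=K^2$ for $\alpha<2$ and $\Phi=K^2\log K$ for $\alpha=2$. Optional stopping gives, on bounded sets,

$$
m(x)\lesssim1+\Phi Q(x),\qquad \Phi Q(x)\lesssim1+m(x).
$$

Both parts of Lemma 3 now apply with $\Gamma(K)=\Phi K^{-\alpha}$, which tends to infinity. This function is $K^\gamma$ for $\alpha<2$ and $\log K$ for $\alpha=2$. □

### B. Proof of Corollary 1

Every positive definite $\Sigma$ occurs in some instance. Fix $b>0$, and give the night a probability $\epsilon$ so small that $\Sigma'=\Sigma-\frac{\epsilon}{1-\epsilon}bb^\top$ is positive definite. Then choose a finite daytime distribution with mean $-\epsilon b/(1-\epsilon)$ and covariance $\Sigma'/(1-\epsilon)$.

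Take $\Sigma_{ii}=1/R_{ii}$, and put $k=R_{12}/\sqrt{R_{11}R_{22}}\in(0,1)$. Then

$$
\rho_P=\frac{2k+(1+k^2)\rho_Y}{1+k^2+2k\rho_Y}.
$$

The sum $\rho_P+\rho_Y$ is strictly increasing in $\rho_Y$. It vanishes at $\rho_Y=-k$, where $\gamma=0$. As $\rho_Y\to1$, we have $\gamma\to1$. By continuity, all the stated orders occur. The final claim follows from Theorem 1 and Remark IV.1. □

## Appendix E: Proof of Theorem 3

Let $\epsilon=1/(4d)\le1/4$. For $S=\mathbf 1\cdot x>0$, define

$$
s_i=\frac{nx_i}{S},\qquad W(x)=S-\epsilon\frac Sn\sum_ie^{-s_i}.
$$

The function $W$ is smooth and homogeneous of degree one. On the orthant, $(1-\epsilon)S\le W\le S$. Differentiation gives

$$
\partial_jW=1+\epsilon e^{-s_j}-\frac\epsilon n\sum_i(1+s_i)e^{-s_i}\in[1-\epsilon,1+\epsilon], \tag{12}
$$

$$
z^\top\nabla^2W\,z=-\frac{\epsilon n}{S}\sum_ie^{-s_i}\Big(z_i-\frac{s_i}{n}\mathbf 1\cdot z\Big)^2.
$$

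Let $\mu$ be the smallest eigenvalue of $\Sigma$. We have

$$
\|e_i-s_i\mathbf 1/n\|_2^2=1+(s_i^2-2s_i)/n\ge1-1/n.
$$

The $s_i$ have mean one, so Jensen's inequality gives $\sum_ie^{-s_i}\ge n/e$. Therefore

$$
\operatorname{tr}(\Sigma\nabla^2W)\le-\frac{\epsilon n(n-1)\mu}{eS},\qquad \nabla W^\top\Sigma\nabla W\le n(1+\epsilon)^2\chi\mu.
$$

Put $\beta=2-\gamma_n\in(1,2]$. Then $(\beta-1)\chi\le4\epsilon(n-1)/23$, and

$$
\mathcal L(W^\beta)\le\frac\beta2W^{\beta-2}\,\epsilon n(n-1)\mu\left[\frac{4(1+\epsilon)^2}{23}-\frac{1-\epsilon}{e}\right].
$$

The bracket is at most $25/92-3/(4e)<0$.

For the boundary term, (12) and Lemma 2 give

$$
\nabla W\cdot\delta\le-a+\epsilon\|\delta\|_1\le-\epsilon\|\delta\|_1.
$$

Both error terms in (8) are thus absorbed when $S_0$ is large. It follows that

$$
-\mathcal D(W^\beta)\gtrsim S^{\beta-2}\ge K^{\beta-2}.
$$

Optional stopping yields $K^{\beta-2}m(x)+K^\beta Q(x)\lesssim W(x)^\beta$. Part 1 of Lemma 3, with $\Gamma(K)=K^{2-\beta}=K^{\gamma_n}$, completes the proof. □
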